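# Enumerating Association Rules at a Fixed Significance Level: The Exponents 1/4 and 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morishita and Sese considered listing all association rules whose chi-squared value reaches a cutoff, and then restricted the problem by fixing the conclusion. We ask how hard the two problems are when the cutoff is a constant, such as 3.84. Let the database have $n$ transactions, possibly repeated, over $d$ items. We show that all $R$ significant rules can be listed in time $2^{O(n^{1/4})}\mathrm{poly}(d,R)$, and in time $\mathrm{poly}(n,d,R)$ if item supports are bounded away from 1. The rules with a fixed conclusion can be listed with delay $2^{O(n^{3/4}\log n\log d)}$. Under the Exponential Time Hypothesis, neither $1/4$ nor $3/4$ can be lowered. Relative to the size of its output, the restricted problem is therefore the harder one. The first exponent comes from a structure theorem for databases with few significant rules. The second comes from the lattice width of an ellipse of stamp points, and it falls to $1/2$ when exactly half of the transactions contain the conclusion.

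**Categories and Subject Descriptors**

H.2.8 [**Database Applications**]: Data Mining; F.2.2 [**Analysis of Algorithms and Problem Complexity**]

## 1. MOTIVATING EXAMPLE

Table 1 (A) describes 100 transactions over three items. Each item is absent from ten transactions, and any two are jointly absent from one, so the items are pairwise independent. Table 1 (B) shows that no rule comes near 3.84, the cutoff for the 95% level. The remaining rules are symmetric to those shown.

| a | b | c | copies |
|---|---|---|---|
| 1 | 1 | 1 | 73 |
| 0 | 1 | 1 | 8 |
| 1 | 0 | 1 | 8 |
| 1 | 1 | 0 | 8 |
| 0 | 0 | 1 | 1 |
| 0 | 1 | 0 | 1 |
| 1 | 0 | 0 | 1 |

(A) Transactions

| $I\Rightarrow C$ | chi-squared value | upper bound $u(I)$ of [11] |
|---|---|---|
| $\{a\}\Rightarrow\{c\}$ | 0 | 89.0 |
| $\{a,b\}\Rightarrow\{c\}$ | 0.007 | 78.3 |

(B) Rules

**Table 1: A Database without Significant Rules**

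The upper bound of Morishita and Sese [11] prunes nothing here, although there is nothing to find. Yet a database without significant rules is tightly constrained. Full independence would require one tenth of a transaction to lack all three items, and counts are integers. With three items the rounding error is harmless. With many items such errors add up and produce a significant rule. We will turn constraints of this kind into algorithms.

### Pruning and its variants

Brin, Motwani and Silverstein [3] used the chi-squared test in market basket analysis. AprioriSMP [11] prunes the itemset lattice by the convexity of that statistic. Nijssen, Guns and De Raedt [12] sharpened the bound, and Hämäläinen and Webb [6] survey later searches for significant rules. For deciding whether a given conclusion has a significant rule, the best earlier worst-case bounds that we know are exponential in $\min(n,d)$. They come from scanning all itemsets, or all intersections of transactions as in [13].

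### Hardness

Maximizing the chi-squared value for a fixed conclusion is NP-hard [11], and there are related results for support and confidence [1; 2]. In the reduction of [11] the value to be reached depends on the instance. A statistician's cutoff does not. We have found no earlier determination of the complexity at a fixed cutoff.

## 2. ENUMERATION

The first problem of [11] leaves both sides of the rule free.

- **Enumeration Problem:** List every rule $I\Rightarrow C$ with chi-squared value at least $\tau$.

Let $\tau$ be constant, and let $R$ be the number of such rules. We solve the problem in time $2^{O(n^{1/4})}\mathrm{poly}(d,R)$. Under the Exponential Time Hypothesis (ETH) [7], even deciding whether $R>0$ takes time $2^{\Omega(n^{1/4})}$.

The algorithm rests on a structure theorem. For large $n$, there is a set $F$ of items such that each transaction lacks at most one item of $F$ and contains only $O(n^{1/4}+\log(R+1))$ other items. The items of $F$ yield to dynamic programming, and the others to exhaustive search. The proof is a discrepancy argument in the tradition of Littlewood [10] and Erdős and Spencer [5].

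## 3. ITEM-WISE ENUMERATION

The second problem is the one that AprioriSMP addresses.

- **Item-wise Enumeration Problem:** Given $C$, list every $I$ for which $I\Rightarrow C$ has chi-squared value at least $\tau$.

Filtering the output of the first problem does not solve this one efficiently, since exponentially many rules may have other conclusions. In fact the two problems separate. Suppose that $\tau$ is constant and no item has support above 60%. Then the first problem is solvable in time polynomial in the input and the output, while it is NP-hard to decide whether the second has any output.

Let $m$ transactions contain $C$. The stamp points of insignificant itemsets lie in an ellipse, and we write $w=w(n,m,\tau)$ for its lattice width. We give an exact pruning test that takes time $2^{O((w+1)\log n\log d)}$. Conversely, whenever $\min(m,n-m)\ge4\tau$, we encode arbitrary Independent Set instances of size $w/1000$. Table 2 collects the consequences.

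| Problem | Upper bound | Lower bound under ETH |
|---|---|---|
| both sides free | $2^{O(n^{1/4})}$ | $2^{\Omega(n^{1/4})}$ |
| fixed conclusion, $m=n/2$ | $2^{O(n^{1/2}\log^2n)}$ | $2^{\Omega(n^{1/2})}$ |
| fixed conclusion, any $m$ | $2^{O(n^{3/4}\log^2n)}$ | $2^{\Omega(n^{3/4})}$ |

**Table 2: Worst-Case Time to Decide Whether a Significant Rule Exists ($\tau$ constant, $d$ polynomial in $n$)**

Slicing a convex body along a thin lattice direction is Lenstra's idea [9]. We combine it with two elementary facts about sparse polynomials. One appears in Knop et al. [8, Claim 2.1], who also study sparse polynomials that take few values. The other is the kind of counting behind the logarithmic length bound for non-derivable itemsets [4].

## 4. MAIN RESULTS

### 4.1 Significance

**DEFINITION 4.1.** *A database is a multiset of $n\ge2$ transactions over $d\ge2$ items. Let $x(I)$ count the transactions that include the itemset $I$, and let $Pr(I)=x(I)/n$. The other transactions* miss *$I$. We call $q(I)=1-Pr(I)$ the* weight *of $I$. For disjoint $I$ and $C$, let*

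$$cov(I,C)=Pr(I\cup C)-Pr(I)Pr(C).$$

*The chi-squared value of $I\Rightarrow C$ is*

$$\frac{n\cdot cov(I,C)^2}{Pr(I)\,q(I)\,Pr(C)\,q(C)},\tag{1}$$

*or zero if the denominator vanishes. Given a rational $\tau>0$, the rule is* significant *if this value is at least $\tau$.* □

Weight is monotone and subadditive. Let $M(I_1,\dots,I_k)$ be the fraction of transactions that miss each of $I_1,\dots,I_k$. Then $cov(I,C)=M(I,C)-q(I)q(C)$.

### 4.2 Databases with Few Significant Rules

In this subsection $\tau$ is fixed, and implied constants may depend on it.

**DEFINITION 4.2.** *Two distinct items* conflict *if some transaction misses both. For an integer $b\ge1$, an itemset $U$ is* $b$-quiet *if it is included in a transaction and every significant rule with $I\cup C\subseteq U$ has $|I\cup C|\le b$.* □

**PROPOSITION 4.1.** *For all $n\ge n_0(\tau)$, every $b$-quiet itemset $U$ has the following properties.*

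*(a) For $\theta\ge n^{-1/5}$, fewer than $2b+2\lceil(2/\theta)\ln n\rceil$ items of $U$ have weight at least $\theta$.*

*(b) One can delete $O(b+n^{1/4})$ items from $U$ so that no two remaining items conflict.*

PROOF. See Appendix A. □

**THEOREM 4.1.** *Let $n\ge n_0(\tau)$, and let the database have $R$ significant rules. One can compute in polynomial time an itemset $F$ such that every transaction misses at most one item of $F$ and contains $O(n^{1/4}+\log(R+1))$ items outside $F$.*

*If every item has support at most $1-\theta$, where $\theta\ge n^{-1/5}$, then every transaction has $O(\theta^{-1}\log n+\log(R+1))$ items.*

PROOF. Let $b=2\lceil\log_2(R+1)\rceil+4$. For a transaction $t$, take a largest family of disjoint conflicting pairs in $t$, and let $\nu(t)$ be its size. Keep each pair independently with probability $1/2$, and let $U$ be the union of the kept pairs.

A rule with more than $b$ items lies in $U$ with probability at most $2^{-b/2}\le1/(4(R+1))$. With probability at least $1/2$, at least half of the pairs are kept. Hence some outcome is $b$-quiet and contains at least $\nu(t)/2$ pairs. The deletion in Proposition 4.1(b) meets each of these pairs, so

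$$\nu(t)=O(n^{1/4}+\log(R+1)).$$

Choose any transaction $t_0$ and a maximal family of disjoint conflicting pairs in it. Let $F$ consist of the unpaired items of $t_0$. No two of them conflict. For any transaction $t$, the items of $t-t_0$ conflict pairwise, because $t_0$ misses them all. Therefore

$$|t-F|\le|t-t_0|+|t_0-F|\le2\nu(t)+1+2\nu(t_0).$$

For the last assertion, keep single items of $t$ in place of pairs. This gives a $b$-quiet set of at least $|t|/2$ items, and Proposition 4.1(a) applies. □

**THEOREM 4.2.** *For fixed $\tau$, the Enumeration Problem can be solved in time $2^{O(n^{1/4})}\mathrm{poly}(d,R)$. If all item supports are at most $1-\theta$ for a fixed $\theta>0$, it can be solved in time $\mathrm{poly}(n,d,R)$.*

PROOF. Compute $F$, and let $k=\max_t|t-F|$. Each side of a significant rule is included in some transaction. Thus $I_0=I-F$ and $C_0=C-F$ belong to the list of at most $n2^k$ subsets of the sets $t-F$. We try every disjoint pair $(I_0,C_0)$ from this list.

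For one pair, consider the items of $F$ in order, assigning each to $I$, to $C$, or to neither. Adding $a\in F$ to $I$ lowers $x(I)$ by the number of transactions that include $I_0$ and miss $a$. This number does not depend on the other assignments, since those transactions miss nothing else in $F$. The same holds for $x(C)$ and $x(I\cup C)$.

The assignments are therefore the paths of a layered multigraph whose states are the triples $(x(I),x(C),x(I\cup C))$. The final state determines (1). Delete the states from which no significant final state is reachable, and list the remaining paths.

The total time is $(4^k+R)\,\mathrm{poly}(n,d)$, and Theorem 4.1 bounds $k$. If $n$ is below the constant needed to apply that theorem, run the same procedure on all items, using as a state the two sets of transactions that include $I$ and $C$. There are then at most $4^n=O(1)$ states per layer. □

Both theorems have the best possible exponent, the second under ETH.

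**THEOREM 4.3.** *Fix $\tau>0$. Deciding whether $R>0$ is NP-hard. Under ETH there is a $c>0$ such that it cannot be decided in time $2^{cn^{1/4}}\mathrm{poly}(d)$. Unconditionally, for infinitely many $n$ there is a database with $R=0$ in which one transaction contains $\Omega(n^{1/4})$ pairwise conflicting items.*

PROOF. See Appendix B. □

An enumeration algorithm decides whether $R>0$ if we stop it after the time allowed for $R=0$. Hence the lower bound applies to enumeration as well.

### 4.3 Lattice Width of the Stamp Points

We now fix $C$ with $0<m=x(C)<n$ and allow any $\tau>0$. All itemsets considered are disjoint from $C$, and $I$ is called significant if $I\Rightarrow C$ is. As in [11], the *stamp point* of $I$ is $(x(I),y(I))$, where $y(I)=x(I\cup C)$. In the coordinates

$$X=\frac xn,\qquad Y=\frac{ny-mx}{\sqrt{\tau nm(n-m)}},\tag{2}$$

the value (1) becomes

$$chi(x,y)=\frac{\tau Y^2}{X(1-X)}=\tau\Big(\frac{Y^2}{X}+\frac{Y^2}{1-X}\Big).$$

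With $0/0=0$, this function is convex [11, Proposition 4.1]. Every insignificant stamp point lies in the disc $Y^2\le X(1-X)$, which has diameter 1.

**DEFINITION 4.3.** *The* lattice width *$w=w(n,m,\tau)>0$ is given by*

$$w^2=\min_{(\alpha,\beta)\in\mathbb Z^2-\{0\}}\Big\{(\alpha n+\beta m)^2+\beta^2\,\frac{\tau m(n-m)}n\Big\}.\qquad\square$$

Since

$$\alpha x+\beta y=(\alpha n+\beta m)X+\beta\sqrt{\tau m(n-m)/n}\;Y,$$

a minimizing form $\alpha x+\beta y$ ranges over an interval of length $w$ on the disc. Comparison with $(\alpha,\beta)=(m,-n)$ shows that $|\beta|\le n$, so $w$ is easy to compute.

**PROPOSITION 4.2.**

*(a) $w\le(4\tau nm(n-m)/3)^{1/4}\le(\tau n^3/3)^{1/4}$.*

*(b) If $m=n/2$ and $n\ge4\tau$, then $w=\sqrt{\tau n}$.*

*(c) If $m=\lfloor n/\sqrt2\rfloor$ and $\tau$ is fixed, then $w=\Theta(n^{3/4})$.*

PROOF. (a) The number $w$ is the length of a shortest nonzero vector in a plane lattice of determinant $\sqrt{\tau nm(n-m)}$. By Hermite's bound, $w^2$ is at most $2/\sqrt3$ times this determinant.

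(b) Either $|\alpha n+\beta m|\ge n/2\ge\sqrt{\tau n}$, or $\beta=-2\alpha$. In the second case the minimum is $\tau n$.

(c) If $\beta=0$, then $|\alpha n+\beta m|\ge n$. If $|\beta|>n^{1/4}$, the second term in Definition 4.3 is $\Omega(n^{3/2})$. In the remaining case, $|\alpha^2-\beta^2/2|\ge1/2$ gives $|\alpha+\beta/\sqrt2|\ge1/(5|\beta|)$, and hence $|\alpha n+\beta m|\ge n^{3/4}/5-n^{1/4}$. □

### 4.4 Exact Pruning

For $A\subseteq B$, write $[A,B]=\{I\mid A\subseteq I\subseteq B\}$.

**THEOREM 4.4.** *Let $r=\lfloor w\rfloor+1$. If $[A,B]$ contains a significant itemset, then it contains a significant itemset of one of the following forms:*

1. *$A\cup S$, where $|S|\le r\log_2(n+1)$;*
2. *$B\cap t_1\cap\dots\cap t_k$, where $t_1,\dots,t_k$ are transactions and $0\le k\le r$.*

PROOF. Let $(\alpha,\beta)$ attain $w$, and put $\phi(I)=\alpha x(I)+\beta y(I)$. Let $V$ be the set of integer values of $\alpha x+\beta y$ on the disc. Then $|V|\le r$, and every $I$ with $\phi(I)\notin V$ is significant.

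Let $J\in[A,B]$ be significant, and define

$$g(I)=\prod_{v\in V-\{\phi(J)\}}(\phi(I)-v).$$

Then $g(J)\ne0$. Among the members of $[A,B]$ at which $g$ is nonzero, choose a minimal $J^-\subseteq J$ and a maximal $J^+\supseteq J$.

We claim that $J^-$ or $J^+$ is significant. This is clear if either has its $\phi$-value outside $V$. Otherwise $\phi(J^-)=\phi(J)=\phi(J^+)$, and the three stamp points are collinear. Both coordinates decrease weakly along $J^-\subseteq J\subseteq J^+$, so the stamp point of $J$ lies between the other two. Convexity proves the claim.

It remains to show that $J^-$ and $J^+$ have the stated forms. The function $\phi$ is a linear combination of the $n$ indicators $\mathbf1[I\subseteq t]$. Multiplying out and collecting terms gives, on $[A,B]$,

$$g(I)=\sum_{H\in\mathcal H}c_H\,\mathbf1[I\subseteq H],\qquad c_H\ne0.$$

Here $\mathcal H\subseteq[A,B]$ consists of at most $(n+1)^r$ itemsets of the second form.

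Some member of $\mathcal H$ includes $J^+$. A maximal such member $H$ has $g(H)=c_H\ne0$, so $H=J^+$. Thus $J^+$ has the second form.

For every $L\in[A,J^-]$, inclusion-exclusion and the minimality of $J^-$ give

$$\sum_{H:\,H\cap J^-=L}c_H=\sum_{I\in[L,J^-]}(-1)^{|I-L|}g(I)=\pm g(J^-)\ne0.$$

So each such $L$ equals $H\cap J^-$ for some $H\in\mathcal H$. Hence $2^{|J^--A|}\le(n+1)^r$, and $J^-$ has the first form. □

Figure 1 uses this test in a backtracking search. It starts with $A=\emptyset$ and with $B$ the set of all items outside $C$.

```
Search(A, B):
    Evaluate the members of [A, B] of the two forms in Theorem 4.4;
    if none is significant then return;
    if A = B then output A and return;
    Choose an item a in B − A;
    Search(A ∪ {a}, B);  Search(A, B − {a});
```

**Figure 1: Item-wise Enumeration with Exact Pruning**

**THEOREM 4.5.** *The Item-wise Enumeration Problem can be solved in polynomial space with delay $2^{O((w+1)\log n\log d)}$, apart from a factor polynomial in the length of $\tau$.*

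PROOF. A call passes the test exactly when its interval contains a solution. The recursion has depth at most $d$. Hence $O(d)$ tests occur before the first output, between two outputs, and after the last. Each test evaluates at most $(d+1)^{r\log_2(n+1)}+(n+1)^r$ itemsets. □

The next theorem shows that the dependence on $w$ belongs to the problem itself.

**THEOREM 4.6.** *Suppose that $\min(m,n-m)\ge4\tau$. Let $(V,E)$ be a graph with $|V|+|E|\le w(n,m,\tau)/1000$, and let $1\le k<|V|$. In time polynomial in $n$ and the length of $\tau$, one can build $n$ transactions over $V\cup\{c\}$ with the following properties.*

1. *Exactly $m$ transactions contain $c$, and each item of $V$ has support at most $0.6$.*
2. *Some rule $I\Rightarrow\{c\}$ is significant if and only if the graph has an independent set of size $k$.*

PROOF. See Appendix C. □

Independent Set is NP-hard, and under ETH it takes time $2^{\Omega(|V|+|E|)}$ [7]. Theorems 4.5 and 4.6 and Proposition 4.2 therefore give the last two rows of Table 2. Taking $m=n/2$ gives the NP-hardness stated in Section 3.

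#### Optimization Problem

Distinct chi-squared values differ by at least $n^{-8}$, since they are fractions with denominators at most $n^4$. Start with $\tau=n^{-8}$ and apply Theorem 4.4 to the whole lattice. Whenever the test finds a value $v\ge\tau$, repeat it with $\tau=v+n^{-8}$. There are $O(n^2)$ rounds. By Proposition 4.2(a), the maximum value $\tau^*$ is found in time

$$2^{O((\tau^*+1)^{1/4}n^{3/4}\log n\log d)}.$$

For polynomially many items, this is subexponential whenever $\tau^*=o(n/\log^8n)$.

### 4.5 Other Convex Measures

For a fixed conclusion, the Gini index and the squared correlation coefficient of [11] are multiples of $chi(x,y)$. They are covered by rescaling $\tau$.

More generally, the proof of Theorem 4.4 needs only a convex measure and a nonzero integer form with at most $r$ values on the insignificant points. Consider the entropy gain $Ent$, which is convex [11], with the likelihood-ratio criterion $2n\cdot Ent\ge\tau$. Pinsker's inequality gives $Ent\ge8\,cov^2$, so insignificant points satisfy $|y-mx/n|<\sqrt{\tau n}/4$.

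By Dirichlet's approximation theorem there are integers $\alpha$ and $1\le\beta\le n^{1/4}$ with $|\alpha+\beta m/n|\le n^{-1/4}$. On insignificant points we then have $|\alpha x+\beta y|\le(1+\sqrt\tau/4)\,n^{3/4}$. Thus, for fixed $\tau$, Theorem 4.4 holds for the entropy gain with $r=O(n^{3/4})$.

## 5. CONCLUSION

At a constant cutoff and with polynomially many items, the two enumeration problems of [11] are governed by $n^{1/4}$ and $n^{3/4}$ in the exponent. Under ETH both powers are optimal. With a fixed conclusion, the difficulty depends on how well the support $m/n$ is approximated by fractions with small denominators.

These are worst-case results. The constants in Appendix A are large, and we make no claim about practical running times. A factor $\log n\log d$ separates our item-wise bounds in the exponent. The item-wise theorems allow $\tau$ to grow, as a correction for multiple testing would require, whereas Theorems 4.1–4.3 are proved for constant $\tau$.

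## APPENDIX

## A. PROOF OF PROPOSITION 4.1

We first quantify the rounding error seen in Table 1.

**LEMMA A.1.** *Let $2\le j\le6\le K$ and $\theta>0$. Consider $N$ transactions, where $N(3\theta)^j\le1/2$, and $K$ disjoint itemsets with weights in $[\theta/2,3\theta]$. Suppose that $|cov(I,C)|\le\delta$ whenever $I$ and $C$ are disjoint unions of these itemsets. Put $\lambda=K\theta$. Then, with an absolute implied constant,*

$$\min\{N\theta,\ N\lambda^j,\ \sqrt{NK\lambda^j}\}=O\big(N(\delta+\lambda^{60})\big).$$

PROOF. Regard the $K$ itemsets as the items, and put $\varepsilon=\delta+\lambda^{60}$. For disjoint $I_1,\dots,I_k$, induction gives $|Pr(\bigcup_l I_l)-\prod_l Pr(I_l)|\le k\delta$. By inclusion-exclusion,

$$\Big|M(I_1,\dots,I_k)-\prod_lq(I_l)\Big|\le k2^k\delta.\tag{3}$$

*Removing transactions that miss many items.* Let $\eta$ be the fraction of transactions that miss at least 60 items. Color the items randomly with 60 colors. Each of these transactions misses every color class with probability at least $60^{-60}$. A class has weight at most $3\lambda$, so (3) gives $\eta=O(\varepsilon)$.

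If $\eta>\theta/4$, the lemma follows. Otherwise replace each of these transactions by one containing all items. We use the modified database from now on. Its item weights lie in $[\theta/4,3\theta]$, and for $k=j$ the left side of (3) is $O(\varepsilon)$.

*Extracting a multilinear form.* Take disjoint groups $V_1,\dots,V_j$ of $\lfloor K/j\rfloor$ items each. With one variable $z_i$ per item, put

$$f_{t,l}(z)=1-\prod_{i\in V_l-t}(1-z_i),$$

$$G(z)=\sum_t\prod_{l=1}^jf_{t,l}(z)-N\prod_{l=1}^j\Big(\frac1N\sum_tf_{t,l}(z)\Big).$$

At a 0/1 point that selects $I_l\subseteq V_l$, the value of $G$ is $N(M(I_1,\dots,I_j)-\prod_l q(I_l))$. As $G$ is affine in each variable, $|G|=O(N\varepsilon)$ on the whole unit cube.

Fix $z$ in the cube, and substitute $s_lz_i$ for $z_i$ when $i\in V_l$. The result is a polynomial in $s_1,\dots,s_j$ of degree below 60 in each variable. Such polynomials form a space of bounded dimension, so each coefficient is at most a constant times the supremum norm on $[0,1]^j$. The coefficient of $s_1\cdots s_j$ is

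$$\sum_{\mathbf i\in V_1\times\dots\times V_j}(o_{\mathbf i}-e_{\mathbf i})\,z_{i_1}\cdots z_{i_j}.\tag{4}$$

Here $o_{\mathbf i}$ counts the transactions that miss each of $i_1,\dots,i_j$, and $e_{\mathbf i}=N\prod_lq(\{i_l\})\le1/2$. Thus (4) is $O(N\varepsilon)$ on the cube. At the cost of a factor $2^j$, the same holds for $z_i=\pm1$.

Write (4) as $\sum_{i\in V_1}z_iL_i(z)$. Choosing the signs on $V_1$ last, we obtain, for all signs on the other groups,

$$\sum_{i\in V_1}|L_i(z)|=O(N\varepsilon).\tag{5}$$

*Using integrality.* Fix $i\in V_1$, and let sums run over the tuples that begin with $i$. Then $T_i=\sum e_{\mathbf i}=\Omega(T)$, where $T=NK^{j-1}\theta^j$.

If $\sum o_{\mathbf i}\le T_i/2$, then $|L_i(1,\dots,1)|\ge T_i/2$. Otherwise $\sum(o_{\mathbf i}-e_{\mathbf i})^2\ge T_i/8$, because $(o-e)^2\ge o/4$ for integers $o\ge0$ and $0\le e\le1/2$. For independent uniform signs, Khinchin's inequality, applied once per group, then gives

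$$\mathbb E|L_i(z)|\ge2^{-(j-1)/2}\Big(\sum(o_{\mathbf i}-e_{\mathbf i})^2\Big)^{1/2}=\Omega(\sqrt T).$$

Adding (5) at the all-ones point to its expectation yields $K\min(T,\sqrt T)=O(N\varepsilon)$. Finally, $KT=N\lambda^j$ and $K\sqrt T=\sqrt{NK\lambda^j}$. □

We turn to the proposition. Constants now depend only on $\tau$, and $n$ is large. Put

$$\gamma=\min\{1/5,\,1/\sqrt{8\tau}\},\qquad\theta_0=\gamma/\sqrt n,\qquad\theta_1=n^{-1/5}.$$

A *$\theta$-block* is an itemset with weight in $[\theta,2\theta]$. We use two facts.

**(F1)** *The rule $I\Rightarrow C$ is significant if some transaction includes both sides and $Pr(I)Pr(C)\le2\theta_0^2$. It is also significant if some transaction misses both sides and $q(I)q(C)\le2\theta_0^2$.*

In either case $cov(I,C)\ge1/(2n)$, so (1) is at least $1/(8\gamma^2)\ge\tau$.

**(F2)** *An itemset of weight $\omega\ge\theta$ whose items each weigh less than $\theta$ includes at least $\omega/(3\theta)$ disjoint $\theta$-blocks.*

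Indeed, form blocks greedily. This produces $k\ge1$ blocks and a remainder of weight below $\theta$, so $\omega\le2\theta k+\theta\le3\theta k$.

### Heavy items

We prove (a). Let $J\subseteq U$ have at least $b$ items, and let $a\in U-J$ have weight $p\ge\theta$. The rule $J\Rightarrow\{a\}$ is insignificant, so

$$x(J\cup\{a\})\le(1-p)x(J)+\sqrt{\tau p\,x(J)}.$$

If $x(J)\ge4\tau/\theta$, the right side is at most $(1-\theta/2)x(J)$. Hence any $b+\lceil(2/\theta)\ln n\rceil$ items of $U$ of weight at least $\theta$ occur together in at most $\max(1,4\tau n^{1/5})\le\gamma\sqrt n$ transactions. By (F1), two disjoint sets of this kind would form a significant rule with more than $b$ items. This proves (a).

In particular, $O(b+n^{1/4})$ items of $U$ weigh at least $\theta_1$. For (b) we may assume that at least $2b$ items weigh less than $\theta_1$, since otherwise we delete all of $U$.

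### Conditioning on a lightest set

Let $Z$ be a $b$-item subset of $U$ of least weight. Put $\zeta=q(Z)$ and $N=x(Z)$. Let $Z'\subseteq U-Z$ consist of $b$ items of weight below $\theta_1$. Since $Pr(Z')\le Pr(Z)$ and $Z\Rightarrow Z'$ is insignificant, (F1) gives $N\ge\gamma\sqrt n$.

Suppose that $U-Z$ includes $K\ge6$ disjoint $\theta$-blocks, where $\lambda=K\theta\le n^{-1/60}$ and $n(3\theta)^j\le1/2$ for some $2\le j\le6$. We claim that

$$\min\{N\theta,\ N\lambda^j,\ \sqrt{NK\lambda^j}\}=O\big(\sqrt{N\lambda(\zeta+\lambda)}+1\big).\tag{6}$$

Let $Pr_Z$ denote support among the $N$ transactions that include $Z$. If $I$ and $C$ are disjoint unions of the blocks, then $Z\cup I\Rightarrow C$ is insignificant. Dividing the resulting bound on its covariance by $Pr(Z)$ gives

$$|Pr_Z(I\cup C)-Pr_Z(I)Pr(C)|\le\delta_0,\qquad\delta_0=\sqrt{2\tau\lambda(\zeta+2\lambda)/N}.$$

For $I=\emptyset$ this says $|Pr_Z(C)-Pr(C)|\le\delta_0$. Thus the covariances among these $N$ transactions are at most $2\delta_0$ in absolute value.

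If $\delta_0>\theta/2$, then $N\theta<2N\delta_0$, and (6) holds. Otherwise the blocks have weights in $[\theta/2,3\theta]$ among these transactions. Lemma A.1 then gives (6), since $N\lambda^{60}\le1$.

### The weight of $Z$ is at most $n^{-1/50}$

Suppose that $\zeta>n^{-1/50}$. Since $q(Z')\ge\zeta$, (F2) provides $K=\lfloor n^{-1/50}/(3\theta_1)\rfloor$ disjoint $\theta_1$-blocks in $Z'$. Here $K=\Theta(n^{9/50})$ and $\lambda=\Theta(n^{-1/50})$.

Apply (6) with $j=6$ and divide by $\sqrt N$. The right side is $O(1)$. As $N\ge\gamma\sqrt n$, the three terms on the left are $\Omega(n^{0.05})$, $\Omega(n^{0.13})$ and $\Omega(n^{0.03})$. This is a contradiction. Hence $\zeta\le n^{-1/50}$ and $N\ge n/2$.

### Counting blocks

For $\theta_0\le\theta\le\theta_1$, let $j$ be the least integer $j\ge2$ with $n(3\theta)^j\le1/2$. Then $j\le6$. Put $\kappa(\theta)=\theta^{-(j-2)/(j-1)}$. We claim that, for a constant $c_1\ge6$,

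$$U-Z\ \text{ includes at most }\ \zeta/\theta+c_1\kappa(\theta)\ \text{ disjoint $\theta$-blocks.}\tag{7}$$

Otherwise take $K=\lceil\zeta/\theta+c_1\kappa(\theta)\rceil$ blocks. Since $\theta\kappa(\theta)=\theta^{1/(j-1)}\le n^{-1/25}$, we have $\zeta\le\lambda\le n^{-1/60}$ for large $n$. Also $\sqrt n\lambda\ge\gamma K$. So the right side of (6) is $O(\sqrt n\lambda)$, with a constant independent of $c_1$.

The first term on the left of (6) cannot be this small, because $\sqrt n\theta\ge\gamma$ while $\lambda\to0$. If the second term is, then $\sqrt n\lambda^{j-1}=O(1)$, and so $K\lambda^{j-2}=O(1)$. If the third term is, then again $K\lambda^{j-2}=O(1)$. Thus $K=O(\kappa(\theta))$ with a constant independent of $c_1$. Choosing $c_1$ larger than this constant proves (7).

### Items of intermediate weight

Let $\theta^*$ be the $b$-th smallest weight of an item of $U$. Then $\zeta\le b\theta^*$, and fewer than $b$ items weigh less than $\theta^*$.

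Divide the items of $U-Z$ with weights in $[\max(\theta^*,\theta_0),\theta_1)$ into classes $[\theta,2\theta)$, where $\theta=2^i\max(\theta^*,\theta_0)$ and $i\ge0$. An item in such a class is itself a $\theta$-block, so (7) bounds the size of the class.

The terms $\zeta/\theta$ sum to at most $2b$. The classes with $j=2$ have $\kappa=1$ and contribute $O(\log n)$. For $j\ge3$, the minimality of $j$ gives $\theta=\Omega(n^{-1/(j-1)})$. The terms $\kappa(\theta)$ with this $j$ form a geometric series with sum

$$O\big(n^{(j-2)/(j-1)^2}\big).$$

For $j=3,4,5,6$ the exponents are $1/4$, $2/9$, $3/16$ and $4/25$. Hence $U$ has $O(b+n^{1/4})$ items of weight at least $\theta_0$. Delete these items and $Z$.

### Light items

The remaining items weigh less than $\theta_0$. Suppose first that $\zeta\le\theta_0$. If two remaining items $a,a'$ conflicted, then $Z\cup\{a\}\Rightarrow\{a'\}$ would be significant by (F1). So no conflict remains.

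Suppose next that $\zeta>\theta_0$. Any $b$ remaining items weigh at least $\zeta$ together, so by (F2) they include at least $\zeta/(3\theta_0)$ disjoint $\theta_0$-blocks. Since $9\gamma^2\le1/2$, we have $\kappa(\theta_0)=1$. By (7), there are at most $3+3c_1$ disjoint sets of $b$ remaining items. Thus only $O(b)$ items remain, and we delete them too. This proves (b). □

## B. HARDNESS OF THE ENUMERATION PROBLEM

We prove Theorem 4.3 by reduction from Max Cut in loopless multigraphs of degree at most a constant $\Delta\ge2$.

For a suitable $\Delta$, this problem is NP-hard and under ETH takes time exponential in the number of vertices. Indeed, the sparsification lemma [7] and the usual linear-size reductions give these properties for Not-All-Equal SAT with clauses of size two or three and boundedly many occurrences of each variable. Take a vertex per literal, join complementary literals, and add an edge or a triangle per clause. The formula is satisfiable exactly when some cut contains all the single edges and two edges of each triangle.

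Take two disjoint copies of a Max Cut instance and double the target. We obtain $K$ vertices and a target $k$, where we may assume that $K$ is large and $2\le k\le\Delta K/2$. In a yes-instance, some partition into equal halves cuts at least $k$ edges. In a no-instance, at most $k-2$ edges join any two disjoint sets.

### The database

Fix an integer $h$ with $\sqrt{h\tau}\ge10\Delta$. Let $\Gamma$ be a large constant multiple of $h^2$, and put $s=\Gamma K^2$. Implied constants below depend on $\tau$ and $\Delta$, but not on $\Gamma$.

The items are the vertices, and there are three kinds of transactions.

1. For each pair of vertices joined by $\mu\ge0$ edges, $h+\mu$ transactions miss exactly these two items.
2. For each item, enough transactions miss only that item to make the total number missing it equal to $s$.
3. Transactions containing every item bring the total to $n$.

To choose $n$, put $\rho=s/\sqrt n$ and $\eta=h-\rho^2$, and define

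$$\Phi(e,g,u)=\frac eg+\eta g+\frac{h^2ug}{2s}.$$

Let $n$ be the least integer $n\ge s^2/h$ with $\Phi(k-1,K/2,K)\ge\rho\sqrt\tau$.

The left side lies between $\eta K/2$ and $\eta K/2+\Delta+1$. The inequality therefore fails at $n=s^2/h$ and holds at $n=2s^2/h$. Thus $n$ is of order $K^4$, and $n>sK$, so transactions of the third kind exist. Changing $n$ by one changes $\eta$ and $\rho$ by $O(K^{-4})$. Consequently

$$0\le\Phi(k-1,K/2,K)-\rho\sqrt\tau=O(K^{-3}).\tag{8}$$

Since $7\Delta\le\rho\sqrt\tau\le\sqrt{h\tau}$, we also obtain $8\Delta\le\eta K=O(1)$.

### The value of a rule

Let $I$ and $C$ be disjoint, nonempty, and joined by $e$ edges. Put $g=\sqrt{|I||C|}$ and $u=|I|+|C|$. Then $e\le\Delta g$ and $g\le K/2$.

Exactly $hg^2+e$ transactions miss both sides. The number that miss $I$ is

$$n\,q(I)=s|I|\Big(1-\frac{h|I|}{2s}+O(1/s)\Big),$$

and likewise for $C$. Hence

$$\sqrt{n\,q(I)q(C)}=\rho g(1-v),\qquad v=\frac{hu}{4s}+O(1/s).$$

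Each of $v$, $q(I)$ and $q(C)$ is $O(1/(\Gamma K))$. Let $\sigma$ be the square root of (1), taken with the sign of the covariance. Then

$$\begin{aligned}\rho\sigma\sqrt{Pr(I)Pr(C)}&=\frac{hg+e/g}{1-v}-(h-\eta)g(1-v)\\&=\frac eg+\eta g+2hgv+O(|v|+gv^2).\end{aligned}$$

Since $\Phi(e,g,u)=O(1)$, this gives $\rho\sigma=\Phi(e,g,u)+O(1/(\Gamma K))$. Fix $\Gamma$ so large that

$$|\rho\sigma-\Phi(e,g,u)|\le1/K.\tag{9}$$

### Correctness

In a yes-instance, take the two halves as $I$ and $C$. Then $\Phi(e,g,u)\ge\Phi(k-1,K/2,K)+2/K$. By (8) and (9), $\sigma>\sqrt\tau$.

In a no-instance, we claim that every rule satisfies $\Phi(e,g,u)\le\Phi(k-2,K/2,K)$. The last term of $\Phi$ is largest at $g=K/2$ and $u=K$. For $g\ge K/4$ we have $\eta g^2\ge\Delta K/2\ge k$, so $(k-2)/g+\eta g$ increases with $g$. For $g<K/4$ we have $e/g+\eta g\le\Delta+\eta K/4\le\eta K/2$. This proves the claim.

As $\Phi\ge0$, (8) and (9) now give

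$$-1/K\le\rho\sigma\le\rho\sqrt\tau-1/K+O(K^{-3}).$$

Thus $\sigma^2<\tau$ for large $K$, and no rule is significant.

Since $K=\Theta(n^{1/4})$, the hardness assertions follow. Any two items conflict, and some transaction contains all items. The no-instances therefore give the last assertion of Theorem 4.3. □

## C. HARDNESS OF THE ITEM-WISE PROBLEM

We prove Theorem 4.6 in the coordinates (2). Let $\Lambda$ be the image of $\mathbb Z^2$, and put $\varepsilon=1/w\le0.001$.

### Realizing lattice vectors

Every point of the plane is within $\varepsilon$ of $\Lambda$. To see this, take the form that attains $w$; its coefficients are coprime. The lines on which it is an integer are $1/w$ apart. On each line, consecutive lattice points are at distance $w\det\Lambda=w/\sqrt{\tau nm(n-m)}$, which is at most $2/(\sqrt3w)$ by Proposition 4.2(a). So the distance to $\Lambda$ is at most $\varepsilon\sqrt{1/4+1/3}$.

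A transaction containing $c$ contributes $(x,y)=(1,1)$ to a stamp point, and any other transaction contributes $(1,0)$. The images of these vectors form a basis of $\Lambda$, with slopes

$$\sqrt{\frac{n(n-m)}{\tau m}}\ge2\qquad\text{and}\qquad-\sqrt{\frac{nm}{\tau(n-m)}}\le-2.$$

Hence every lattice vector with $|Y|\le2X$ is a nonnegative integer combination of them. A *batch* for such a vector consists of the corresponding numbers of transactions with and without $c$.

### The database

Choose $P,Q,T\in\Lambda$ within $\varepsilon$ of

$$(10\varepsilon,10\varepsilon),\qquad(20\varepsilon,-20\varepsilon),\qquad(1/2,\ 1/2-2\varepsilon),$$

respectively. They can be found by trying all $0\le y\le x\le n$. Put

$$S=T-(k-1)P,\qquad S'=(1,0)-S-|V|P-|E|Q.$$

Since $(|V|+|E|)\varepsilon\le0.001$, the vectors $S$ and $S'$ are within $0.1$ of $(1/2,1/2)$ and $(1/2,-1/2)$. So $P,Q,S,S'$ all have batches. Create the following:

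1. for each vertex $v$, a batch for $P$ whose items in $V$ are $V-\{v\}$;
2. for each edge $\{v,v'\}$, a batch for $Q$ whose items in $V$ are $V-\{v,v'\}$;
3. a batch for $S$ containing all of $V$;
4. a batch for $S'$ containing no item of $V$.

The vectors sum to $(1,0)$, the image of $(n,m)$. Thus there are $n$ transactions, and $m$ of them contain $c$. The last batch has at least $0.4n$ transactions, which gives the bound on supports.

### Correctness

The empty itemset is insignificant. Let $I\subseteq V$ be nonempty, and let $V-I$ have $a$ vertices and span $e$ edges. The stamp point of $I$ is $S+aP+eQ$.

If $V-I$ is an independent set of size $k$, this point is $T+P$. It has $Y>1/2$, so $I$ is significant.

Now suppose that there is no independent set of size $k$. Removing one end of each spanned edge shows that $a-e\le k-1$. Put $u=k-1-a+e\ge0$ and $L=u+e$. Then $L\le|V|+2|E|\le0.002/\varepsilon$. The stamp point is

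$$T-uP+e(P+Q)=(1/2+\xi,\ 1/2-\psi),$$

where the choice of $P$, $Q$ and $T$ gives

$$|\xi|\le\varepsilon(1+32L),\qquad\varepsilon(1+8L)\le\psi\le\varepsilon(3+12L).$$

Thus $|\xi|\le4\psi$ and $0<\psi<1/17$. It follows that $\xi^2+\psi^2\le17\psi^2<\psi$, which is the inequality $Y^2<X(1-X)$. Hence $I$ is insignificant. □
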